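\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bbm,fullpage,framed,xcolor,hyperref}
\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\B}[1]{\mathcal{L}(#1)}
\newcommand{\iden}{\mathbbm{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Dreg}{D^{\mathrm{cb,reg}}}
\newcommand{\Dh}{D^{\mathrm{hull}}}
\newcommand{\perr}{p_{\mathrm{err}}}
\newcommand{\n}{^{\otimes n}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}

\title{Discriminating quantum channels at zero type-I error}
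\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive discrimination of two finite-dimensional quantum channels when the type-I error must be exactly zero. For every pair of channels, we express the optimal type-II exponent as an infimum over single-copy maps that are trace-preserving but need not be positive. The function being minimized is defined by a polynomial hull in the space of Choi operators. We deduce that when an idempotent channel with a full-rank invariant state is tested against any channel with image contained in its own, every rate below the Stein exponent is achievable with zero type-I error. The adaptive Chernoff exponent then equals the regularized channel relative entropy. The same holds for a unitary against any channel, and for a projective measurement against any POVM with the same outcomes. Having this property against all alternatives characterizes the adjoints of $*$-homomorphisms. The formula also gives the adaptive Chernoff exponent of an isometry against any channel. For the identity against short-time thermal relaxation of a qubit, this exponent is finite and strictly larger than the parallel one.
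\end{abstract}

\tableofcontents

\section{Introduction}

In binary channel discrimination, one is given $n$ uses of a black box and must decide which of two known channels it implements. The asymptotics are now well understood when the type-I error is only required to tend to zero. The optimal type-II exponent is the regularized channel relative entropy, adaptivity does not improve it \cite{WW,FFRS}, and the strong converse holds \cite{GJL,SS,WY,ZW}. Much less is known when the type-I error must be exponentially small or exactly zero. Adaptivity can help in these regimes \cite{HHLW,SHW}. Conditions for perfect discrimination \cite{DFY} and for a finite Chernoff exponent \cite{YZ,VN} are available, but the exact finite exponents known to us concern families in which adaptivity is useless, such as classical and classical-quantum channels \cite{Hay,SHW}.

Singh and Bergh \cite{SB} found another such family. For two idempotent channels with nested images and a common full-rank invariant state, they showed that the min- and max-divergences coincide. The Stein exponent is then achieved with no type-I error at all, and it equals the Chernoff exponent. Their argument needs both channels to be idempotent, and for parallel strategies the conclusion fails under noise as simple as thermal relaxation (Section~\ref{sec:app}).

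We show that for adaptive strategies this collapse of exponents is a property of the first channel and the output algebra alone. The second channel can be arbitrary. We derive this from a formula for the adaptive exponent at zero type-I error which is valid for all pairs of channels.

\subsection*{Summary of main results}

All spaces are finite-dimensional. Write $e_A^0(\Phi\|\Psi)$ for the optimal type-II exponent of adaptive tests that never reject $\Phi$. In Definition~\ref{def:hull} we extend the regularized channel relative entropy $\Dreg(\,\cdot\,\|\Psi)$ to a function $\Dh(Y\|\Psi)$ of an arbitrary Choi operator $Y$.

\begin{shaded}
\begin{theorem*}
Let $\Phi,\Psi:\B{A}\to\B{B}$ be any two channels, and let $\Pi$ be the support projection of the Choi operator of $\Phi$. Then (Theorem~\ref{thm:main})
\[
e_A^0(\Phi\|\Psi)=\inf\big\{\Dh(Y\|\Psi)\,:\,Y\in\B{A\otimes B},\ \Tr_BY=\iden_A,\ \Pi Y=Y\big\}.
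\]
If $\Phi$ is isometric, this is also the adaptive Chernoff exponent (Corollary~\ref{cor:iso}).
\end{theorem*}
\end{shaded}

Minimizing over an auxiliary hypothesis is familiar from classical testing \cite{Blahut}. Here the auxiliary hypothesis $Y$ must be allowed to be non-Hermitian. When $\Phi$ is the adjoint of a homomorphism, the constraints leave no freedom in $Y$, and we obtain our second result.

\begin{shaded}
\begin{theorem*}
Let $\cP$ be an idempotent channel with $\cP(\iden)$ of full rank, and let $\Psi$ be any channel on the same space with $\im(\Psi)\subseteq\im(\cP)$. Then (Corollary~\ref{cor:idem})
\[
e_A^0(\cP\|\Psi)=\lim_{n\to\infty}-\frac1n\log\perr^A(\cP,\Psi,n)=\Dreg(\cP\|\Psi),
\]
where $\perr^A$ is the least average error of an adaptive test. More generally, a channel $\Phi=\cP\circ\Phi$ satisfies these equalities against every $\Psi=\cP\circ\Psi$ if and only if $\Phi^*$ is multiplicative on the algebra $\im(\cP^*)$ (Theorem~\ref{thm:collapse}).
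\end{theorem*}
\end{shaded}

The general formula is posed in a space of fixed dimension, but it is not a closed form and we give no algorithm for it. We also do not determine the Chernoff exponent of an arbitrary pair. In the second theorem the answer is $\Dreg$, whose computation is treated in \cite{SS,XF}.

\subsection*{Outline}
\begin{itemize}
\item Section~\ref{sec:prelim} describes strategies and lists the known results that we use.
\item Section~\ref{sec:main} first treats the identity channel by an explicit protocol. It then proves the general formula and derives the collapse theorem.
\item Section~\ref{sec:app} compares adaptive and parallel strategies for a GNS-symmetric semigroup.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base two. We put $\Hil=A\otimes B$ and write $J_\Lambda=\sum_{ij}\ket i\bra j\otimes\Lambda(\ket i\bra j)$ for the Choi operator of a linear map $\Lambda:\B A\to\B B$. The map is trace-preserving if and only if $\Tr_BJ_\Lambda=\iden_A$. Its adjoint is defined by $\Tr(b\Lambda(a))=\Tr(\Lambda^*(b)a)$. The set of Choi operators of channels is $\mathsf C$. For the two hypotheses we write
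\[
M=J_\Phi,\qquad N=J_\Psi,\qquad \Pi=\text{the support projection of }M.
\]
An operator on an $n$-fold tensor power is \emph{invariant} if it commutes with all permutations of the factors. The symbol $\poly(n)$ stands for a polynomial that depends only on single-copy dimensions. Identity channels on reference systems are left implicit.

\subsection{Adaptive and Parallel Strategies}

We say that $u'\in\B{\Hil^{\otimes(n+1)}}$ \emph{extends} $u\in\B{\Hil\n}$ if
\begin{equation}
u'=\tilde u\otimes\iden_{B_{n+1}}\quad\text{with}\quad\Tr_{A_{n+1}}\tilde u=u .
\end{equation}
Iterating gives $k$-step extensions. These relations are linear in the pair $(u,u')$. An $n$-step extension of the scalar $1$ is a \emph{quasi-tester}, and a positive semi-definite quasi-tester is a \emph{tester}. By induction, each $n$-step quasi-tester $X$ satisfies
\begin{equation}\label{eq:norm}
\Tr(XY\n)=1\quad\text{whenever}\quad\Tr_BY=\iden_A .
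\end{equation}

Adaptive binary tests with $n$ uses correspond exactly to pairs $0\le E\le T$ with $T$ a tester \cite{CDP,GW}. On a box with Choi operator $C$, the test decides for $\Phi$ with probability $\Tr(EC\n)$. Its type-I and type-II errors are therefore $\alpha_n=\Tr((T-E)M\n)$ and $\beta_n=\Tr(EN\n)$. Parallel tests are those with $T=\omega\otimes\iden_{B^n}$ for a state $\omega$ on $A^n$.

For $E\ge0$ on $\Hil\n$, define
\begin{align}
\beta(E)&:=\min\{\Tr(FN\n):0\le F\le E,\ (E-F)\Pi\n=0\},\\
\nu(E)&:=\min\{\Tr\omega:E\le\omega\otimes\iden_{B^n}\}=\max_{C_n}\Tr(EC_n).
\end{align}
The maximum runs over Choi operators of channels from $A^n$ to $B^n$, and the last equality is semidefinite duality. Both functions are positively homogeneous, subadditive, submultiplicative under tensor products, and unchanged by permutations. Also $\beta\le\nu$. For a tester $T$, the number $\beta(T)$ is the least type-II error compatible with zero type-I error.

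\subsection{Error Exponents}

By submultiplicativity and Fekete's lemma, we can define
\begin{equation}
e^0_A(\Phi\|\Psi):=\lim_{n\to\infty}-\frac1n\log\min_T\beta(T)=\sup_{n\geq1}-\frac1n\log\min_T\beta(T)\in[0,\infty],
\end{equation}
where $T$ ranges over $n$-step testers. Restricting to parallel testers defines $e_P^0$, which is the regularized min-divergence. In the language of \cite{WW}, these are rates of exact distillation of distinguishability. The minimum of $(\alpha_n+\beta_n)/2$ is denoted by $\perr^{A/P}(\Phi,\Psi,n)$. The Chernoff exponent is
\begin{equation}
\xi_{A/P}(\Phi,\Psi):=\lim_{n\to\infty}-\frac1n\log\perr^{A/P}(\Phi,\Psi,n).
\end{equation}
Whenever we state its value, the existence of the limit is part of the claim.

Let $D$, $D_\alpha$ and $\widetilde D_\alpha$ denote the Umegaki, Petz and sandwiched divergences. We set $\Dreg(\Phi\|\Psi)=\sup_{n,\varphi}\frac1nD(\Phi\n(\varphi)\|\Psi\n(\varphi))$, where the inputs $\varphi$ may include a reference system, and define $\widetilde D_\alpha^{\mathrm{cb,reg}}$ in the same way. We use three known facts.
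\begin{enumerate}
\item[(F1)] For $r<\Dreg(\Phi\|\Psi)$ there are parallel tests with $\alpha_n\to0$ and $\beta_n\le2^{-rn}$ for large $n$. Every adaptive test obeys $(1-\alpha_n)\log(1/\beta_n)\le n\Dreg(\Phi\|\Psi)+1$ \cite{WW,FFRS}. In particular, $e_A^0\le\Dreg$.
\item[(F2)] For all channel pairs, $\lim_{\alpha\downarrow1}\widetilde D_\alpha^{\mathrm{cb,reg}}=\Dreg$ \cite{GJL,SS,WY,ZW}.
\item[(F3)] If $\rho,\sigma$ are states and $a>D(\rho\|\sigma)$, then for large $n$ there are states $\rho_n\le2^{an}\sigma\n$ with $\|\rho_n-\rho\n\|_1$ exponentially small. This follows from the bound on the smooth max-relative entropy by $\widetilde D_\alpha$ with $\alpha>1$ \cite{WWs}.
\end{enumerate}

\section{Main results}\label{sec:main}

\subsection{Noiseless vs Arbitrary: The Identity Against Any Channel}

We begin with a case in which the strategy can be written down. It is not needed later, but it shows how feedback removes the type-I error: the imperfection of each block is kept coherently and corrected by later blocks. The use of a memory qubit to feed different inputs under the two hypotheses goes back to Duan, Feng and Ying \cite{DFY}; see also \cite{VN}.

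\begin{theorem}\label{thm:id}
For every channel $\Psi$ on $\B A$, we have $e_A^0(\id\|\Psi)=\Dreg(\id\|\Psi)$. Every smaller rate is achieved by parallel blocks with a single qubit passed from one block to the next.
\end{theorem}

\begin{proof}
By (F1), only achievability needs proof. Fix $0<r<\Dreg(\id\|\Psi)$ and $k\in\mathbb N$. For large $m$, (F1) gives a pure input $\varphi$ and an effect $F$ with $\bra\varphi F\ket\varphi\ge1-\frac1{2k}$ and $\Tr(F\Psi^{\otimes m}(\varphi))\le2^{-rm}$. Let $\ket g=F\ket\varphi/\|F\ket\varphi\|$ and $c=\langle g|\varphi\rangle$. Then
\[
\epsilon:=1-c^2\le\tfrac1{2k},\qquad \ket g\bra g\le\frac{\bra\varphi F\ket\varphi}{\bra\varphi F^2\ket\varphi}F\le2F .
\]
Put $a_j=\sqrt{1-j\epsilon}$, $b_j=\sqrt{j\epsilon}$ and $\ket{\psi_j}=a_j\ket0+b_j\ket1$. The memory starts in $\ket{\psi_0}=\ket0$. In block $j+1$, for $0\le j<k$, apply the map $U$ given by
\[
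U\ket1=\ket1\ket\varphi,\qquad U\ket{\psi_j}=\ket\chi:=\frac{a_{j+1}}c\ket0\ket\varphi+\frac{b_j}c\ket1\ket g .
\]
It preserves norms and the inner product of these two vectors, so it is an isometry. Then use the box $m$ times in parallel. With $\ket\gamma=\ket0\ket g$, measure the projection onto the span of $\ket\gamma$ and $\ket\chi$, and decide for $\Psi$ if it fails. Otherwise return to the memory by the isometry $\ket\gamma\mapsto\ket0$, $\ket\chi\mapsto\ket{\psi_{j+1}}$, which exists because $\langle\gamma|\chi\rangle=a_{j+1}$. After $k$ blocks, decide for the identity if the memory is found in $\ket{\psi_k}$. The type-I error is zero.

For a Kraus operator $K$ of $\Psi^{\otimes m}$, let $z_K=\bra gK\ket\varphi/c$. Then $\sum_K|z_K|^2\le\lambda^2:=2^{2-rm}$, and we may assume $\lambda\le1$. Evaluating on $\ket1$ and $\ket{\psi_j}$ shows that
\[
\bra\gamma KU=\frac{a_{j+1}}{a_j}z_K\bra0,\qquad
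\bra\chi KU=z_K\bra{\psi_j}+\frac{\bra\chi K\ket\chi-z_K}{a_j}\bra0 .
\]
Let $\sigma_j$ be the subnormalized memory state under $\Psi$ after $j$ blocks. Set $x_j=\bra{\psi_j}\sigma_j\ket{\psi_j}^{1/2}$ and $y_j=\bra0\sigma_j\ket0^{1/2}$. Since $a_j^2\ge\frac12$, Minkowski's inequality gives
\[
y_{j+1}\le\lambda y_j,\qquad x_{j+1}\le\lambda x_j+3y_j .
\]
The type-II error after $km$ uses is thus $x_k^2\le(3k+1)^2\lambda^{2(k-1)}$. Let $m\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Arbitrary vs Arbitrary: The General Formula}

The \emph{polynomial hull} $\widehat{\mathsf K}$ of a compact set $\mathsf K\subseteq\B\Hil$ consists of all $Y$ such that $|h(Y)|\le\max_{\mathsf K}|h|$ for every complex polynomial $h$ in the matrix entries.

\begin{definition}\label{def:hull}
For $r\ge0$ and $\delta>0$, let $\mathsf W_{r,\delta}=\{2^rN\}\cup2^{-\delta}\mathsf C$ and
\begin{equation}
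\mathsf K_{r,\delta}:=\big\{\sqrt S\,U\sqrt{S'}\,:\,S,S'\in\mathsf W_{r,\delta},\ U\text{ unitary on }\Hil\big\}.
\end{equation}
For $Y\in\B\Hil$, with $\inf\emptyset=\infty$, put
\begin{equation}
\Dh(Y\|\Psi):=\inf\big\{r\ge0:Y\in\widehat{\mathsf K}_{r,\delta}\text{ for some }\delta>0\big\}.
\end{equation}
\end{definition}

By Poletsky's theorem \cite{Pol}, $Y$ lies in the hull exactly when it is the center of a uniformly bounded sequence of analytic discs in $\B\Hil$ whose boundaries approach $\mathsf K_{r,\delta}$ in measure. We will only need the following description in terms of tests.

\begin{lemma}\label{lem:hull}
We have $Y\in\widehat{\mathsf K}_{r,\delta}$ if and only if, for all $n$ and all $E\ge0$ on $\Hil\n$,
\begin{equation}\label{eq:test}
|\Tr(EY\n)|\le\max\big\{2^{rn}\Tr(EN\n),\ 2^{-\delta n}\nu(E)\big\}.
\end{equation}
In that case \eqref{eq:test} also holds with $\nu(E)$ replaced by the smaller quantity $\max_{C\in\mathsf C}\Tr(EC\n)$.
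\end{lemma}

\begin{proof}
At $Z=\sqrt SU\sqrt{S'}$, the Cauchy--Schwarz inequality bounds the polynomial $\Tr(EZ\n)$ by $[\Tr(ES\n)\Tr(E{S'}\n)]^{1/2}$. This proves the forward implication in its stronger form.

Now assume \eqref{eq:test}. With $\bar C_n$ from Lemma~\ref{lem:sym}(b), let
\[
\Gamma=2^{rn}N\n+2^{-\delta n}\bar C_n=\sum_i\mu_iS_i\n>0 .
\]
The sum has $\poly(n)$ terms, with $0\le\mu_i\le1$ and $S_i\in\mathsf W_{r,\delta}$. For invariant $E\ge0$ we get $|\Tr(EY\n)|\le\poly(n)\Tr(E\Gamma)$.

A homogeneous polynomial of degree $n$ has the form $h(Z)=\Tr(uZ\n)$ with $u$ invariant. Splitting $\Gamma^{1/2}u\Gamma^{1/2}$ into its four positive parts gives
\[
|h(Y)|\le\poly(n)\|\Gamma^{1/2}u\Gamma^{1/2}\|_1\le\poly(n)\sum_{i,j}\big\|(\sqrt{S_i})\n u(\sqrt{S_j})\n\big\|_1 .
\]
For the second step, note that the row operator $G=(\sqrt{\mu_i}(\sqrt{S_i})\n)_i$ has $GG^\dagger=\Gamma$, so $\|\Gamma^{1/2}u\Gamma^{1/2}\|_1=\|G^\dagger uG\|_1$. Each trace norm on the right is attained by pairing with an invariant contraction. By Lemma~\ref{lem:sym}(a) it is at most $\poly(n)\max_U|h(\sqrt{S_j}U\sqrt{S_i})|$. Hence $|h(Y)|\le\poly(n)\max_{\mathsf K_{r,\delta}}|h|$.

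The set $\mathsf K_{r,\delta}$ is closed under multiplication by phases. The homogeneous parts of any polynomial $h$ are therefore bounded on it by $\max|h|$, and the last inequality holds for all $h$ of degree at most $n$. Applying it to the powers of $h$ removes the prefactor.
\end{proof}

\begin{corollary}\label{cor:hull}
(a) For every channel $\Lambda$, we have $\Dh(J_\Lambda\|\Psi)=\Dreg(\Lambda\|\Psi)$.

(b) For every linear map $\Lambda$ and every channel $\mathcal R$ on $\B B$, we have $\Dh(J_{\mathcal R\circ\Lambda}\|\mathcal R\circ\Psi)\le\Dh(J_\Lambda\|\Psi)$.
\end{corollary}

\begin{proof}
Inserting the parallel tests of (F1) into \eqref{eq:test} gives ``$\ge$'' in (a). Conversely, let $r>\Dreg(\Lambda\|\Psi)$. By (F2), $r_\alpha:=\widetilde D_\alpha^{\mathrm{cb,reg}}(\Lambda\|\Psi)<r$ for some $\alpha>1$. Put $\theta=1-1/\alpha$. Data processing for the parallel test $E/\nu(E)$ yields
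\[
\Tr(EJ_\Lambda\n)\le\big(2^{r_\alpha n}\Tr(EN\n)\big)^\theta\nu(E)^{1-\theta}.
\]
This implies \eqref{eq:test} with $\delta=\theta(r-r_\alpha)/(1-\theta)$. For (b), apply \eqref{eq:test} to $(\mathcal R^*)\n(E)$ and note that $(\mathcal R^*)\n$ does not increase $\nu$.
\end{proof}

\begin{theorem}\label{thm:main}
For all channels $\Phi,\Psi:\B A\to\B B$,
\begin{equation}\label{eq:main}
e_A^0(\Phi\|\Psi)=e^*:=\inf\big\{\Dh(Y\|\Psi):\Tr_BY=\iden_A,\ \Pi Y=Y\big\}.
\end{equation}
\end{theorem}

Call $Y$ \emph{admissible} if it satisfies the two constraints in \eqref{eq:main}. The converse is a short argument with admissible maps. For achievability we first construct quasi-testers with the right error rate. We then make their negative part small, and finally show that a small negative part can be removed at no cost in rate. The first and last steps rest on the same lemma.

\subsubsection{Multiplicative Gauges}

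We consider functions on $\bigsqcup_{n\ge0}\B{\Hil\n}$ (the \emph{linear case}) or on its positive semi-definite elements (the \emph{positive case}). All operators in this subsection are taken from the chosen domain.

A \emph{gauge} is a finite function $q\ge0$ that is subadditive and unchanged by permutations on each $\Hil\n$, and satisfies
\[
q(1)=1,\qquad q(zu)=|z|q(u),\qquad q(u\otimes w)\le q(u)q(w).
\]
Here $z\in\mathbb C$ in the linear case and $z\ge0$ in the positive case. A gauge is \emph{multiplicative} if the last relation is always an equality. It is \emph{causal} if $q(u')\ge q(u)$ whenever $u'$ extends $u$.

The second half of the next proof adapts Berkovich's construction of multiplicative seminorms on Banach rings \cite[Theorem 1.2.1]{Ber}.

\begin{lemma}\label{lem:gauge}
In either case, let $q$ be a gauge with $q(X)\ge1$ for every quasi-tester $X$ in the domain. Then there is a multiplicative causal gauge $f\le q$.
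\end{lemma}

\begin{proof}
Let $q_k(u)$ be the infimum of $q$ over the $k$-step extensions of $u$. This function is homogeneous, subadditive and unchanged by permutations. It satisfies $q_k(1)\ge1$ and, after reordering factors, $q_k(x\otimes u)\le q_k(x)q(u)$. Define
\[
v(u)=\limsup_{m\to\infty}\frac{\sum_{k=0}^mq_k(u)}{\sum_{k=0}^mq_k(1)} .
\]
Then $v$ has the same three properties, with $v(1)=1$ and $v(x\otimes u)\le v(x)q(u)$. If $u'$ extends $u$, then $q_k(u')\ge q_{k+1}(u)$. Since the denominators diverge, $v(u')\ge v(u)$. It follows that
\[
u\mapsto\sup\{v(x\otimes u):v(x)\le1\}
\]
is a causal gauge below $q$.

The pointwise infimum of a chain of causal gauges is a causal gauge. By Zorn's lemma there is a minimal causal gauge $f\le q$. Consider $f_\infty(u)=\lim_kf(u^{\otimes k})^{1/k}\le f(u)$. It is subadditive because permutation symmetry gives
\[
f\big((u+w)^{\otimes k}\big)\le\sum_j\binom kjf(u^{\otimes j})f(w^{\otimes(k-j)}).
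\]
It is causal because, if $u'$ extends $u$, then ${u'}^{\otimes k}$ is a permuted $k$-step extension of $u^{\otimes k}$. The other axioms are immediate. Minimality gives $f_\infty=f$, so $f(x^{\otimes k})=f(x)^k$ for all $x$.

If $f(x)>0$, the decreasing limit $f_x(u)=\lim_kf(x^{\otimes k}\otimes u)/f(x)^k$ is therefore a causal gauge below $f$, and so it equals $f$. By construction $f_x(x\otimes u)=f(x)f_x(u)$. If $f(x)=0$, then $f(x\otimes u)=0$. Thus $f$ is multiplicative.
\end{proof}

In the linear case, multiplicativity passes to the dual side. Roy \cite{Roy} uses supporting functionals and permutation symmetry in a related way to classify additive divergences of faithful states, where analytic discs also appear.

\begin{lemma}\label{lem:char}
Let $f$ be a multiplicative gauge in the linear case. If $|\Tr(uY)|\le f(u)$ for all $u\in\B\Hil$, then $|\Tr(uY\n)|\le f(u)$ for all $n$ and all $u\in\B{\Hil\n}$.
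\end{lemma}

\begin{proof}
The operators $Y$ in the hypothesis form a compact convex set $\mathsf B$. By the Hahn--Banach theorem, $f(x)=\max_{Y\in\mathsf B}\operatorname{Re}\Tr(xY)$ on $\B\Hil$. Let $u_Y=\Tr_1[u(Y\otimes\iden)]$ be the contraction of the first factor of $u$ with $Y$. By induction it suffices to prove $f(u_Y)\le f(u)$.

This condition is closed and convex in $Y$, and it holds for $Y=0$. By Straszewicz's theorem \cite[Theorem 18.6]{Roc}, we may assume that $Y\neq0$ is an exposed point of $\mathsf B$. Then $Y$ is the unique maximizer at some $x$, which we normalize by $f(x)=\Tr(xY)=1$. A convex function with a unique subgradient is differentiable \cite[Theorem 25.1]{Roc}. Hence $f(x+zd)=1+o(|z|)$ as $z\to0$ whenever $\Tr(dY)=0$.

For such $d$, put $s_k(d)=\frac1k\frac{\partial}{\partial z}(x+zd)^{\otimes k}|_{z=0}$. Cauchy's formula on the circle $|z|=t/k$ gives
\[
f(s_k(d))\le t^{-1}\big(1+o(1/k)\big)^k\longrightarrow t^{-1}.
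\]
As $t$ is arbitrary, $f(s_k(d))\to0$.

Write $u=x\otimes u_Y+\sum_id_i\otimes u_i$ with $\Tr(d_iY)=0$. The average of $x^{\otimes(k-1)}\otimes u$ over permutations of the first $k$ factors is $x^{\otimes k}\otimes u_Y+\sum_is_k(d_i)\otimes u_i$, and its gauge is at most $f(u)$. So $f(u_Y)\le f(u)+\sum_if(s_k(d_i))f(u_i)$. Let $k\to\infty$.
\end{proof}

\subsubsection{Almost Positive Quasi-Testers}

We say that a Hermitian operator $X$ has \emph{cost} $(a,b)$ if $X=P_+-P_-$ for some $P_\pm\ge0$ with
\begin{equation}
\nu(P_+)+\nu(P_-)\le a,\qquad\beta(P_+)+\beta(P_-)\le b .
\end{equation}
Costs add under sums and differences, and they multiply under tensor products. A parallel tester has cost $(1,1)$.

\begin{lemma}\label{lem:quasi}
Let $0<r<e^*$ and $\delta>0$. For some $l\ge1$ there is a Hermitian $l$-step quasi-tester of cost $(2^{\delta l},2^{-rl})$.
\end{lemma}

\begin{proof}
For $E\ge0$ on $\Hil\n$, let $c(E)=\max\{2^{-\delta n}\nu(E),2^{rn}\beta(E)\}$. Then
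\[
q(u)=\inf\Big\{\sum_jc(E_j):u=\sum_jz_jE_j,\ E_j\ge0,\ |z_j|=1\Big\}
\]
is a gauge in the linear case. If $q(X)<1$ for some quasi-tester $X$, then the Hermitian part of $X$ is a quasi-tester of the required cost.

Otherwise, let $f\le q$ be given by Lemma~\ref{lem:gauge}. For $a\in\B A$, the operator $a\otimes\iden_B$ extends the scalar $\Tr a$, so $|\Tr a|\le f(a\otimes\iden_B)$. The Hahn--Banach theorem provides $Y$ with $\Tr_BY=\iden_A$ and $|\Tr(uY)|\le f(u)$ on $\B\Hil$. By Lemma~\ref{lem:char},
\begin{equation}\label{eq:cert}
|\Tr(EY\n)|\le c(E)\qquad\text{for all }n\text{ and }E\ge0 .
\end{equation}
Since $\beta(E)\le\Tr(EN\n)$, both $Y$ and $Y^\dagger$ satisfy \eqref{eq:test}.

Let $Z\ge0$ be supported in $\iden-\Pi\otimes\Pi$, so that $\beta(Z)=0$. Apply \eqref{eq:cert} to $Z\otimes\Omega$, where $\Omega$ is a parallel $k$-step tester. This gives $|\Tr(ZY^{\otimes2})|\le2^{-\delta(k+2)}\nu(Z)$ for all $k$. Hence the compression of $Y^{\otimes2}$ to $\iden-\Pi\otimes\Pi$ vanishes, and in particular
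\[
\Pi^\perp Y\otimes Y\Pi^\perp=(\Pi^\perp\otimes\iden)\,Y^{\otimes2}\,(\iden\otimes\Pi^\perp)=0 .
\]
So $Y$ or $Y^\dagger$ is admissible. Lemma~\ref{lem:hull} then gives $e^*\le r$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:almost}
Let $0<r<e^*$. For infinitely many $n$ there is a Hermitian $n$-step quasi-tester of cost $(L_n,2^{-rn})$, where $L_n\to1$.
\end{lemma}

\begin{proof}
Choose $r<r_1<e^*$ and an integer $k$ with $r_1(k-1)>rk$. By Corollary~\ref{cor:hull}(a), every channel $\Lambda$ with $\Pi J_\Lambda=J_\Lambda$ has $\Dreg(\Lambda\|\Psi)\ge e^*$. Lemma~\ref{lem:universal} therefore gives $c>0$ and, for infinitely many $m$, a parallel $m$-step tester $\Omega=E+F$ with
\[
E,F\ge0,\qquad\beta(E)\le2^{-r_1m},\qquad\nu(F)\le\epsilon:=2^{-cm}.
\]
Choose a parallel tester $\Omega'$ with $F\le\epsilon\Omega'$, and set
\[
G=\frac E{1-\epsilon},\qquad H=\frac{\epsilon\Omega'-F}{1-\epsilon}.
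\]
Then $G-H=(\Omega-\epsilon\Omega')/(1-\epsilon)$ is a quasi-tester. Up to the factor $(1-\epsilon)^{-1}$, the operators $G$ and $H$ have costs $(1,2^{-r_1m})$ and $(\epsilon,1)$.

Apply Lemma~\ref{lem:quasi} with rate $r_1$ and $\delta=c/(2k)$. Take $\lfloor m/l\rfloor$ copies of the result and pad with a parallel tester. This gives an $m$-step quasi-tester $Z$ of cost $(2^{\delta m},2^{-r_1(m-l)})$. Define
\[
X_k=G^{\otimes k}-\sum_{j=1}^kG^{\otimes(j-1)}\otimes H\otimes Z^{\otimes(k-j)} .
\]
Since $X_k=G\otimes X_{k-1}-H\otimes Z^{\otimes(k-1)}$, induction shows that $X_k$ is a multi-step extension of $G-H$, and hence a quasi-tester. Each term contains at most one factor $H$. The cost of $X_k$ is thus
\[
(1-\epsilon)^{-k}\Big(1+k2^{-cm/2},\ (k+1)2^{-r_1(m-l)(k-1)}\Big).
\]
Take $n=km$ and let $m\to\infty$.
\end{proof}

\subsubsection{Restoring Positivity}

\begin{lemma}\label{lem:positive}
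Let $r'>0$. Suppose that for infinitely many $n$ there is a Hermitian $n$-step quasi-tester of cost $(L_n,2^{-r'n})$, where $L_n\to1$. Then $e_A^0(\Phi\|\Psi)\ge r'$.
\end{lemma}

\begin{proof}
Suppose that $e_A^0<r<r'$. Then $2^{rn}\beta(T)\ge1$ for every $n$-step tester $T$. The positive case of Lemma~\ref{lem:gauge} gives a multiplicative causal gauge $f$ with $f\le2^{rn}\beta$ on $\Hil\n$. Note that $f$ need not be monotone in the operator order. We first bound how fast $f$ can grow, and then derive a contradiction at operators where this growth is nearly attained.

Let $X=P_+-P_-$ be one of the given quasi-testers, and put $P=P_++P_-$. After increasing $L_n$ slightly, we may assume that $L:=L_n>1$ and $P\le L\Omega$ for a positive definite parallel tester $\Omega$. With $P_0=L\Omega-P$, we have
\begin{equation}\label{eq:pieces}
f(P_+)+f(P_-)\le\eta:=2^{-(r'-r)n},\qquad f(P_0)\le2^{rn}L .
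\end{equation}

\emph{Step 1: polynomial growth.} Let $T\ge0$ and $w=w^\dagger$ act on some $\Hil^{\otimes\ell}$, with $T\pm Lw\ge0$. The operator
\[
T\otimes\Omega+w\otimes X=\frac1L\big[T\otimes P_0+(T+Lw)\otimes P_++(T-Lw)\otimes P_-\big]
\]
is positive, and it is an $n$-step extension of $T+w$. Causality and \eqref{eq:pieces} give
\begin{equation}\label{eq:step}
f(T+w)\le2^{rn}f(T)+\eta\max_\pm f(T\pm Lw).
\end{equation}
Fix an integer $j$ with $j(r'-r)>2r$, and put $\kappa=2^{rn}+2$. Choose $n$ so large that
\[
L^j\le2,\qquad\eta\le\tfrac12,\qquad\eta^j(3\kappa)^3<\kappa .
\]
For fixed $\ell$ and $\zeta>0$, let $f_\zeta=f+\zeta\Tr$, and for $0\le d\le1$ let
\[
g(d)=\sup\Big\{\frac{f_\zeta(T+dw)}{f_\zeta(T)}:T\neq0,\ -T\le w\le T\Big\}.
\]
This is finite because $f$ is bounded by a multiple of the trace on $\Hil^{\otimes\ell}$. The function $g$ is convex and non-decreasing with $g(0)=1$, so it is continuous on $[0,1)$.

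By \eqref{eq:step}, $g(d)\le\kappa+\eta g(Ld)$ whenever $Ld\le1$. Moreover, $g(2d)\le g(d)^3$ for $d\le\frac16$. To see this, pass from $T$ to $T+2dw$ in three equal steps and note that every intermediate operator is at least $\frac23T$. Iterating the first inequality $j$ times, we obtain
\[
g(d)\le2\kappa+\eta^jg(d)^3\qquad\text{for }d\le\tfrac16 .
\]
Thus $g$ cannot take the value $3\kappa$ on $[0,\frac16]$, and continuity gives $g(\frac16)<3\kappa$. Letting $\zeta\to0$, we conclude that $f(T')\le3\kappa f(T)$ whenever $T\le T'\le\frac76T$. The constant does not depend on $\ell$.

Call $p$ an \emph{order} of $f$ if, on every $\Hil^{\otimes\ell}$ and for every $t>1$,
\begin{equation}\label{eq:order}
f(T')\le t^pf(T)\qquad\text{whenever }0\le T\le T'\le tT .
\end{equation}
It is enough to check this up to a factor independent of $\ell$ and $t$, since multiplicativity removes such a factor on passing to tensor powers. The path $T_s=T+\frac{s-1}{t-1}(T'-T)$ satisfies $T_s\le T_{s'}\le(s'/s)T_s$ for $1\le s\le s'\le t$. Chaining our bound along it shows that $\log(3\kappa)/\log(7/6)$ is an order. Every order is at least $1$, and the set of orders is closed. From now on, $p$ is the least order.

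\emph{Step 2: near-extremal operators.} We claim that for every $\lambda>1$ there are $V,W\ge0$ on some $\Hil^{\otimes\ell}$ with
\begin{equation}\label{eq:extremal}
f(W+\lambda V)\ge\tfrac12\lambda^pf(W+V)>0 .
\end{equation}
Otherwise $f(W+\lambda V)\le\frac12\lambda^pf(W+V)$ for all $V,W\ge0$, where the case $f(W+V)=0$ follows from \eqref{eq:order}. For $T\le T'\le\lambda^iT$ we would then have
\[
f(T')\le2^pf(T+T')\le2^p(\lambda^p/2)^if(T+\lambda^{-i}T')\le4^p(\lambda^p/2)^if(T),
\]
using \eqref{eq:order} in the first and last steps. This makes $p-1/\log\lambda$ an order, contrary to the choice of $p$.

\emph{Step 3: the contradiction.} Choose $n$ anew, so that $L\le2$ and $8^p\eta<\frac12$. Let $X_0=1,X_1,\dots,X_n=X$ be the chain of extensions leading to $X$, and let $\Omega_0=1,\dots,\Omega_n=\Omega$ be that of $\Omega$. For $s>0$ put
\[
G_k=\Omega_k+sX_k\Omega_k^{-1}X_k>0 .
\]
The block matrix $\left(\begin{smallmatrix}\Omega_k&X_k\\X_k&X_k\Omega_k^{-1}X_k\end{smallmatrix}\right)$ is positive. Remove its factor $\iden_{B_k}$, trace out $A_k$, and take the Schur complement. This shows that $G_k$ extends an operator $G'_{k-1}\ge G_{k-1}$. Since $P_\pm\le L\Omega$, we also have
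\[
X\Omega^{-1}X\le2\big(P_+\Omega^{-1}P_++P_-\Omega^{-1}P_-\big)\le2LP,
\]
so $G_n\le G'_n:=\Omega+2LsP$. Choose $t>1$ with $G'_k\le tG_k$ for $0\le k\le n$. Take $V,W$ as in \eqref{eq:extremal} for $\lambda=t^{n+1}(1+s)$, and define
\[
S_k=W\otimes\Omega_k+t^{n+1-k}V\otimes G_k,\qquad S'_k=W\otimes\Omega_k+t^{n-k}V\otimes G'_k .
\]
Then $S'_k\le S_k\le tS'_k$ for $0\le k\le n$, and $S_{k+1}$ extends $S'_k$ for $k<n$. Alternating \eqref{eq:order} with causality gives $f(S_0)\le t^{(n+1)p}f(S'_n)$. As $S_0=W+\lambda V$, the powers of $t$ cancel against \eqref{eq:extremal}, and
\[
\tfrac12(1+s)^pf(W+V)\le f(S'_n).
\]
On the other hand, $LS'_n=(W+V)\otimes P_0+(W+V+2L^2sV)\otimes P$. By \eqref{eq:pieces} and \eqref{eq:order},
\[
f(S'_n)\le f(W+V)\big[2^{rn}+\eta(1+8s)^p\big].
\]
Hence $\frac12(1+s)^p\le2^{rn}+\eta(1+8s)^p$ for all $s>0$. Letting $s\to\infty$ gives $\frac12\le8^p\eta$, a contradiction.
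\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:almost} and~\ref{lem:positive} give $e_A^0\ge e^*$. For the converse, let $Y\in\widehat{\mathsf K}_{r,\delta}$ be admissible, and let $0\le E\le T$ be a test with $n\ge1$ uses and $\alpha_n=0$. Then $(T-E)\Pi\n=0$, so $\Tr(EY\n)=1$ by \eqref{eq:norm}. Since $\Tr(EC\n)\le1$ for $C\in\mathsf C$, Lemma~\ref{lem:hull} gives $1\le\max\{2^{rn}\beta_n,2^{-\delta n}\}$. Therefore $\beta_n\ge2^{-rn}$.
\end{proof}

\begin{corollary}\label{cor:iso}
If $\Phi$ is conjugation by an isometry and $\Psi$ is any channel, then $\xi_A(\Phi,\Psi)$ is given by \eqref{eq:main}. Also $\xi_P(\Phi,\Psi)=e_P^0(\Phi\|\Psi)$.
\end{corollary}

\begin{proof}
Choosing $0\le E\le T$ amounts to measuring the states $T^{1/2}M\n T^{1/2}$ and $\sigma=T^{1/2}N\n T^{1/2}$. The first is a pure state $\psi$, so $\beta(T)=\bra\psi\sigma\ket\psi$. By the Fuchs--van de Graaf inequality, the least average error for this $T$ lies between $\beta(T)/4$ and $\beta(T)/2$.
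\end{proof}

\begin{remark}[Non-Hermitian maps are needed]
Let $\dim A=1$, so that the hypotheses are states $\rho$ and $\sigma$, and suppose $q=\Tr(\Pi\sigma)>0$. Then $Y=\Pi\sigma/q$ is admissible, and $|\Tr(EY\n)|^2\le q^{-n}\nu(E)\Tr(E\sigma\n)$. So $Y$ attains the known exponent $-\log q=D_{\min}(\rho\|\sigma)$. For pure $\rho$, the only Hermitian admissible operator is $\rho$ itself, which gives $D(\rho\|\sigma)$ instead.
\end{remark}

\begin{remark}[Causal order]
The converse only uses that $T\ge0$ and $\Tr(TC\n)=1$ for all $C\in\mathsf C$, because this polynomial identity extends to all $Y$ with $\Tr_BY=\iden_A$. Strategies without a definite causal order therefore cannot exceed $e_A^0$ at zero type-I error.
\end{remark}

\subsection{Idempotent vs Arbitrary: Collapse of the Exponents}

If $\cP$ is an idempotent channel and $\cP(\iden)$ has full rank, then $\im(\cP^*)$ is a unital $*$-algebra \cite{Lin}. The condition $\cP\circ\Psi=\Psi$ is the same as $\im(\Psi)\subseteq\im(\cP)$. It says that the output of $\Psi$ is determined by its values on this algebra, and it is void for $\cP=\id$.

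\begin{theorem}\label{thm:collapse}
Let $\cP$ be an idempotent channel on $\B B$ with $\cP(\iden)$ of full rank, and let $\Phi:\B A\to\B B$ be a channel with $\cP\circ\Phi=\Phi$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\Phi^*$ is multiplicative on $\mathscr B=\im(\cP^*)$.
\item[(ii)] $e_A^0(\Phi\|\Psi)=\Dreg(\Phi\|\Psi)$ for every channel $\Psi$ with $\cP\circ\Psi=\Psi$.
\item[(iii)] $\xi_A(\Phi,\Psi)=\Dreg(\Phi\|\Psi)$ for every channel $\Psi$ with $\cP\circ\Psi=\Psi$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K_i$ be Kraus operators of $\Phi$. We use the identity behind Choi's multiplicative domain theorem \cite{Choi},
\begin{equation}\label{eq:schwarz}
\sum_i\big(bK_i-K_i\Phi^*(b)\big)^\dagger\big(bK_i-K_i\Phi^*(b)\big)=\Phi^*(b^\dagger b)-\Phi^*(b)^\dagger\Phi^*(b).
\end{equation}

(i)$\Rightarrow$(ii). An admissible $Y$ is the Choi operator of a map $\Lambda=\sum_iK_i(\cdot)L_i^\dagger$ with $\sum_iL_i^\dagger K_i=\iden$. For $b\in\mathscr B$, equation \eqref{eq:schwarz} gives $bK_i=K_i\Phi^*(b)$, so
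\[
\Lambda^*(b)=\sum_iL_i^\dagger bK_i=\Phi^*(b).
\]
Thus $\cP\circ\Lambda=\cP\circ\Phi=\Phi$. By Corollary~\ref{cor:hull},
\[
\Dh(Y\|\Psi)\ge\Dh(M\|\cP\circ\Psi)=\Dreg(\Phi\|\Psi),
\]
with equality at $Y=M$. Now apply Theorem~\ref{thm:main}.

(ii)$\Rightarrow$(iii). Tests with $\alpha_n=0$ show that the lower limit of $-\frac1n\log\perr^A$ is at least $e_A^0$. If $\perr^A\le2^{-rn}$ along a subsequence for some $r>0$, then $r\le\Dreg(\Phi\|\Psi)$ by (F1).

(iii)$\Rightarrow$(i). Suppose that (i) fails. Projections span $\mathscr B$, so by \eqref{eq:schwarz} there is a projection $P\in\mathscr B$ for which $\Phi^*(P)$ is not a projection. Let $v$ be the rank-one projection onto an eigenvector of $\Phi^*(P)$ with eigenvalue $\mu\in(0,1)$. Put $v^\perp=\iden-v$ and $L_i=\mu^{-1}PK_iv+K_iv^\perp$. Then
\[
\sum_iL_i^\dagger K_i=\iden,\qquad\sum_iL_i^\dagger L_i=\mu^{-1}v+v^\perp .
\]
Hence $\Psi_0=\mu\sum_iL_i(\cdot)L_i^\dagger+(1-\mu)\Phi(v^\perp(\cdot)v^\perp)$ is a channel. Let $\Psi=\cP\circ\Psi_0$. We have $\Tr(P\Psi(v))=1$ and $\Tr(P\Phi(v))=\mu<1$, so $\Dreg(\Phi\|\Psi)=\infty$.

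We bound the error as in \cite{YZ}. The Choi operator $Y$ of $\sum_iK_i(\cdot)L_i^\dagger$ satisfies
\[
|\Tr(EY\n)|^2\le\mu^{-n}\Tr(EM\n)\Tr(EJ_{\Psi_0}\n)\qquad\text{for all }E\ge0 .
\]
Apply this to $E$ and to $T-E$, for a test of $\Phi$ against $\Psi_0$. With \eqref{eq:norm}, we get $1\le\mu^{-n/2}(\sqrt{\alpha_n}+\sqrt{\beta_n})$. Post-processing by $\cP$ cannot lower the optimal error, so $\perr^A(\Phi,\Psi,n)\ge\mu^n/4$. Thus (iii) fails.
\end{proof}

\begin{corollary}\label{cor:idem}
The equalities $e_A^0(\Phi\|\Psi)=\xi_A(\Phi,\Psi)=\Dreg(\Phi\|\Psi)$ hold in each of the following cases.
\begin{enumerate}
\item $\Phi$ is idempotent with $\Phi(\iden)$ of full rank, and $\im(\Psi)\subseteq\im(\Phi)$.
\item $\Phi$ is a unitary channel, possibly followed by a partial trace, and $\Psi$ is arbitrary.
\item $\Phi$ outputs the classical result of a projective measurement, and $\Psi$ that of any POVM with the same set of outcomes.
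\end{enumerate}
\end{corollary}

\begin{proof}
Condition (i) holds with $\cP$ equal to $\Phi$, the identity, and complete dephasing of the outcome register, respectively.
\end{proof}

\begin{remark}[Hoeffding Exponents]
In these cases, the optimal adaptive type-I exponent under the constraint $\beta_n\le2^{-rn}$ is infinite for $r<\Dreg(\Phi\|\Psi)$, and by (F1) it is zero for $r>\Dreg(\Phi\|\Psi)$. The nested idempotent pairs with a common full-rank invariant state studied in \cite{SB} fall under case~1, by their block form. For those pairs Singh and Bergh also evaluate $\Dreg$ in closed form and show that parallel tests suffice.
\end{remark}

\section{Application}\label{sec:app}

We now test the identity against thermal relaxation of a qubit. Fix the equilibrium state $\tau=\operatorname{diag}(1-\theta,\theta)$ with $0<\theta<\frac12$, and put $c=e^{-t/2}$. The channel $\Psi_t$ multiplies off-diagonal entries by $c$, and multiplies the deviation of the diagonal from $\tau$ by $c^2$. This is the generalized amplitude damping semigroup, which is GNS-symmetric with respect to $\tau$. The bounds of \cite{SB} for such dynamics become tight at long times. The next result identifies the adaptive exponent at every time.

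\begin{theorem}
For all $t>0$, we have $\xi_A(\id,\Psi_t)=\Dreg(\id\|\Psi_t)<\infty$. If $t<2\ln\frac{1-\theta}\theta$, then
\begin{equation}
\xi_P(\id,\Psi_t)=-\log\big(\theta+(1-\theta)e^{-t}\big)<\xi_A(\id,\Psi_t).
\end{equation}
For fixed $t$, the ratio $\xi_A/\xi_P$ tends to infinity as $\theta\to0$.
\end{theorem}

\begin{proof}
The Choi operator $N$ is diagonal and positive definite on the span of $\ket{01},\ket{10}$. On the span of $\ket{00},\ket{11}$ it equals
\[
\begin{pmatrix}a&c\\c&b\end{pmatrix},\qquad a=1-\theta(1-c^2),\quad b=\theta+(1-\theta)c^2 .
\]
Since $ab-c^2=\theta(1-\theta)(1-c^2)^2>0$, we have $N>0$. The first claim follows from Corollary~\ref{cor:idem}.

The condition on $t$ is equivalent to $b<c$. The operator $K=\operatorname{diag}(c/\sqrt b,\sqrt b)$ then satisfies $K\ge\sqrt b\,\iden$, and $\Psi_t-K(\cdot)K$ is completely positive. Every pure parallel input $\varphi$ therefore has
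\[
\bra\varphi\Psi_t\n(\varphi)\ket\varphi\ge|\bra\varphi K\n\ket\varphi|^2\ge b^n,
\]
with equality for $\ket1\n$. By Corollary~\ref{cor:iso}, $\xi_P=e_P^0=-\log b$.

Next take $\ket\varphi=\sqrt x\ket{00}+\sqrt{1-x}\ket{11}$ with $x\to0$. The relevant block of $\Psi_t(\varphi)$ has eigenvalues $b+O(x)$ and $x(ab-c^2)/b+O(x^2)$. The weight of $\varphi$ on the second eigenvector is $x(1-c/b)^2+O(x^2)$. Hence
\[
\Dreg(\id\|\Psi_t)\ge D(\varphi\|\Psi_t(\varphi))=-\log b+(1-c/b)^2\,x\log(1/x)+O(x),
\]
which exceeds $-\log b$ for small $x$.

Finally, at $\theta=0$ the maximally entangled vector lies outside the support of $N$. Lower semicontinuity of $D$ gives $\xi_A\to\infty$ as $\theta\to0$, while $\xi_P\to-\log c^2$.
\end{proof}

\appendix
\section*{Appendices}

\section{Permutation symmetry}

Part (b) below is a de Finetti reduction of the kind introduced in \cite{CKR}; see \cite{YBD} for recent work on channel versions. We include a proof and claim no novelty for it.

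\begin{lemma}\label{lem:sym}
(a) Every invariant contraction $K$ on $(\mathbb C^d)\n$ can be written as $\int\phi(U)U\n\,dU$ with $\int|\phi|^2dU\le(n+1)^{d^2}$, where $dU$ is the Haar probability measure on the unitary group.

(b) There is a convex combination $\bar C_n>0$ of $\poly(n)$ operators $C\n$ with $C\in\mathsf C$ such that $\nu(E)\le\poly(n)\Tr(E\bar C_n)$ for all invariant $E\ge0$.
\end{lemma}

\begin{proof}
(a) By Schur--Weyl duality, $U\n=\bigoplus_\lambda\pi_\lambda(U)\otimes\iden$ and $K=\bigoplus_\lambda K_\lambda\otimes\iden$. Let $d_\lambda=\dim\pi_\lambda$ and $\phi(U)=\sum_\lambda d_\lambda\Tr(K_\lambda\pi_\lambda(U)^\dagger)$. Schur orthogonality gives the representation of $K$, together with
\[
\int|\phi|^2dU=\sum_\lambda d_\lambda\Tr(K_\lambda^\dagger K_\lambda)\le\sum_\lambda d_\lambda^2=\dim\operatorname{Sym}^n(\mathbb C^{d^2}).
\]

(b) By averaging, $\nu(E)=\Tr(EC_n)$ for the invariant Choi operator $C_n$ of some channel. Vectorizing $C_n^{1/2}$ gives a Stinespring isometry $V:A\n\to(B\otimes\Hil)\n$ that intertwines permutations. Fix an isometry $\iota:A\to B\otimes\Hil$. Applying (a) to $V(\iota^\dagger)\n$ shows that $V=\int\phi(U)(U\iota)\n dU$.

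Let $C_U\in\mathsf C$ belong to the channel with Stinespring isometry $U\iota$. The Cauchy--Schwarz inequality, followed by a trace over the environment, gives $C_n\le\poly(n)\bar C_n$ with $\bar C_n=\int C_U\n dU$. This bound also applies to the completely depolarizing channel, so $\bar C_n>0$. The invariant operators form a space of polynomial dimension, so Carath\'eodory's theorem reduces the integral to $\poly(n)$ terms.
\end{proof}

\section{A test accepted by every channel}

The following proof combines the smoothing argument of \cite{FFRS} with the universal state of \cite{HayU}.

\begin{lemma}\label{lem:universal}
Let $0<r<r_1$, and suppose that $\Dreg(\Lambda\|\Psi)>r_1$ for every channel $\Lambda$ with $\Pi J_\Lambda=J_\Lambda$. Then there is $c>0$ such that, for infinitely many $m$, some parallel $m$-step tester splits as $E+F$ with $E,F\ge0$, $\beta(E)\le2^{-rm}$ and $\nu(F)\le2^{-cm}$.
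\end{lemma}

\begin{proof}
Let $\mathsf F$ be the compact convex set of channels in the hypothesis. Consider the functions
\[
\Lambda\mapsto D(\Lambda(\rho)\|\tau)-D(\rho\|\sigma).
\]
Here $\rho,\sigma$ are states on $A$ and a reference system with $D(\rho\|\sigma)<\infty$, and $\tau$ is positive definite with $\tau\ge\Psi(\sigma)$. These functions are continuous and convex. Taking direct sums shows that they form a convex set.

At each $\Lambda\in\mathsf F$, one of them exceeds $r_1$. Indeed, choose an input $\varphi$ with $D(\Lambda\n(\varphi)\|\Psi\n(\varphi))>nr_1$, and apply the channels one at a time. Let $k$ be the first step after which the divergence exceeds $kr_1$. Take $\rho,\sigma$ to be the two states just before that step, and $\tau=\Psi(\sigma)+\zeta\iden$ with $\zeta>0$ small.

By Fan's minimax theorem \cite{Fan}, a single triple $(\rho,\sigma,\tau)$ gives a function exceeding $r_1$ on all of $\mathsf F$. Since $D_{1-s}\uparrow D$ as $s\downarrow0$, compactness provides $a>D(\rho\|\sigma)$, $s\in(0,1)$, $c_1>0$ and a relatively open set of channels $\mathsf U\supseteq\mathsf F$ on which
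\[
D_{1-s}(\Lambda(\rho)\|\tau)>a+r_1+c_1 .
\]

Let $\upsilon_n=\int\gamma\n d\gamma$ be the average over output states $\gamma$ in the Hilbert--Schmidt measure. It commutes with all tensor powers, and $\gamma\n\le\poly(n)\upsilon_n$ for every state $\gamma$ \cite{CKR,HayU}. Let $P_n$ be the spectral projection on which $\upsilon_n\ge2^{(a+r_1)n}\tau\n$. Then $\Tr(P_n\tau\n)\le2^{-(a+r_1)n}$. For $\gamma=\Lambda(\rho)$ with $\Lambda\in\mathsf U$,
\begin{align*}
\Tr\big((\iden-P_n)\gamma\n\big)&\le2^{s(a+r_1)n}\Tr\big(\gamma\n\upsilon_n^{-s}(\tau^s)\n\big)\\
&\le\poly(n)\,2^{s(a+r_1)n}\big(\Tr\gamma^{1-s}\tau^s\big)^n\le\poly(n)\,2^{-sc_1n}.
\end{align*}
Use the input $\rho_n\le2^{an}\sigma\n$ from (F3), and measure $P_n$. This is a parallel test $0\le E_1\le\Omega_1$ with $\Tr(E_1N\n)\le2^{-r_1n}$. Its rejection probability is exponentially small, uniformly on $\mathsf U$.

Now let $k=\lfloor(r_1/r-1)n\rfloor$ and $m=n+k$. With $d_A=\dim A$, define
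\begin{align*}
E'&=d_A^{-k}\,\Pi^{\otimes k}\otimes E_1+d_A^{-k}\,(\iden-\Pi^{\otimes k})\otimes\Omega_1,\\
F'&=d_A^{-k}\,\Pi^{\otimes k}\otimes(\Omega_1-E_1).
\end{align*}
Their sum is a parallel tester. The second term of $E'$ annihilates $\Pi^{\otimes m}$, so $\beta(E')\le2^{-r_1n}\le2^{-rm}$. Outside $\mathsf U$, compactness bounds $\Tr(\Pi J_\Lambda)/d_A$ away from $1$. Hence $\Tr(F'C^{\otimes m})$ is exponentially small, uniformly over all $C\in\mathsf C$.

Let $E$ and $F$ be the averages of $E'$ and $F'$ over all permutations. Their sum is still a parallel tester, and both estimates persist. Lemma~\ref{lem:sym}(b) then shows that $\nu(F)$ is exponentially small.
\end{proof}

\end{document}
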